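# Contraction analysis of switched networks: the exact synchronization threshold under state-dependent switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how far a synchronization criterion of di Bernardo, Liuzza and Russo extends from time-dependent to state-dependent switching. We consider identical nodes on a connected undirected graph, coupled diffusively in all components with a scalar gain $k$. Their modes have a common matrix measure at most $\gamma$. For linear modes driven by a common switching signal, $\gamma<k\lambda_2$ ensures synchronization. We prove that for continuous piecewise smooth nodes, with arbitrary norm and dimension, the sharp replacement of the algebraic connectivity $\lambda_2$ is the best rate $\kappa$ at which a Markovian coupling makes two random walks on the graph meet. Every such network synchronizes if $\gamma<k\kappa$. For every graph and every $\gamma>k\kappa$, synchronization fails for an autonomous node with only three linear modes. We then compare the two constants: they agree on rings, while $\lambda_2/\kappa$ can be of order at least $\sqrt N$ on $N$ nodes.

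## 1 Introduction

Contraction theory proves convergence between trajectories by bounding a matrix measure of the Jacobian [2]. Much of its appeal is that any norm may be used. In [1], the method was extended to piecewise smooth continuous (PWSC) systems and to time-dependent switched systems (TSS). For a single system the two classes behave alike, and a common negative measure of the modes suffices in both.

For networks, [1] treats linear TSS only. It compares the measure with the algebraic connectivity $\lambda_2$, for any norm and any connected graph. The proof diagonalizes the Laplacian, which works because all nodes are in the same mode at each instant. This is lost when each node selects its mode from its own state.

For nonlinear nodes, the $\lambda_2$ criterion is known in Euclidean norms [3,4]. In other norms, Aminzare and Sontag [5] proved it for complete graphs, stars, paths and certain Cartesian products, and left general graphs open. A test comparing weighted $p$-norm measures with $\lambda_2$ on general graphs is stated in [6]. Our examples, one of which can be made smooth, show that no such test holds for nonlinear nodes on all graphs when $p=\infty$.

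The aim of this paper is to find, for each graph, the best constant that can replace $\lambda_2$. We consider scalar coupling and take the worst case over all norms and node dimensions. The answer is a constant $\kappa\le\lambda_2$, computable by linear programming and bisection. We prove a sufficient condition (Theorem 2) and two matching lower bounds in the $\infty$-norm:

- a piecewise affine node whose network has a stable asynchronous equilibrium (Theorem 3);
- a piecewise linear node with three modes whose network has a bounded asynchronous solution (Theorem 4).

Hence, whenever $\kappa<\lambda_2$, there are three matrices and a gain that give synchronization under every common switching signal, but not when the matrices are matched continuously in the state space.

The constant $\kappa$ comes from probability. It is the best lower bound on Ollivier's curvature [7] over all metrics on the graph, and we use the Laplacian form of this curvature from [8]. Lemma 1 and Proposition 1 are continuous-time forms of results of Völlering [9]. Couplings that attain the spectral gap were studied by Burdzy and Kendall [10]. Our proofs also use a two-point maximum principle in the spirit of [11], McShane's extension formula [12], and the approximation of delays by chains of lags [13]. The contribution is the identification of $\kappa$ as the exact synchronization threshold, together with the constructions showing it.

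## 2 Mathematical Preliminaries

A norm $|\cdot|$ on $\mathbb R^n$ induces the matrix measure
$$\mu(A)=\lim_{h\searrow0}\frac{\|I+hA\|-1}{h}.$$
It is convex in $A$, and $\mu_\infty(A)=\max_i\big(a_{ii}+\sum_{j\ne i}|a_{ij}|\big)$. A linear functional $\phi$ *norms* a vector $v$ if it has dual norm one and $\phi(v)=|v|$. In that case $\phi(Av)\le\mu(A)|v|$.

### 2.1 Networks of Caratheodory Systems

Let $G$ be a connected undirected graph on $N\ge2$ vertices, with Laplacian $L$ and smallest nonzero Laplacian eigenvalue $\lambda_2$. We study
$$\dot x_i=f(x_i,t)+k\sum_{j\sim i}(x_j-x_i),\qquad x_i\in\mathbb R^n,\quad k>0. \tag{1}$$
The network *synchronizes* if $x_i(t)-x_j(t)\to0$ for all $i,j$ and all solutions.

We assume that $f$ is measurable in $t$. We also assume that it is locally bounded and locally Lipschitz in $x$, uniformly on bounded time intervals, and that
$$\mu\Big(\frac{\partial f}{\partial x}(x,t)\Big)\le\gamma\qquad\text{for all } t \text{ and almost all } x. \tag{2}$$
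This covers PWSC systems and TSS with finitely many $C^1$ modes on $\mathbb R^n$, each of measure at most $\gamma$ where it is active.

If $\phi$ norms $x-y$, then (2) gives
$$\phi\big(f(x,t)-f(y,t)\big)\le\gamma|x-y|. \tag{3}$$
For smooth $f$, integrate along the segment from $y$ to $x$. In general, mollify in $x$, which preserves (2) by convexity of $\mu$.

### 2.2 The Coalescence Rate of a Graph

A *pseudometric* on the vertices satisfies the axioms of a metric, except that it may vanish on distinct vertices. For a pseudometric $d$, let $\mathrm{Lip}(d)$ be the set of $g\in\mathbb R^N$ with $g_i-g_j\le d_{ij}$ for all $i,j$. Put
$$K_{ij}(d)=\min\big\{(Lg)_i-(Lg)_j:\ g\in\mathrm{Lip}(d),\ g_i-g_j=d_{ij}\big\}. \tag{4}$$
The feasible set contains the column $d_{\cdot j}$ and is compact modulo constants, so the minimum exists.

**Definition 1.** The *coalescence rate* of $G$ is
$$\kappa=\sup_{d\text{ metric}}\ \min_{i\ne j}\frac{K_{ij}(d)}{d_{ij}}.$$

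**Lemma 1.**

(a) *If a nonzero pseudometric $d$ satisfies $K_{ij}(d)\le\rho d_{ij}$ whenever $d_{ij}>0$, then $\kappa\le\rho$.*

(b) *There is a nonzero pseudometric $d$ with $K(d)=\kappa d$.*

**Proof.** (a) Given a metric $d'$, scale it so that $d\le d'$, with equality at some pair $i\neq j$. Every competitor for $K_{ij}(d)$ is then a competitor for $K_{ij}(d')$. Hence $K_{ij}(d')\le\rho d'_{ij}$.

(b) Let $\Delta$ be twice the maximum degree. The matrix $P=I-L/\Delta$ is stochastic, with $P_{ii}\ge1/2$. Define
$$W_{ij}(d)=\max_{g\in\mathrm{Lip}(d)}\big[(Pg)_i-(Pg)_j\big].$$
This is a pseudometric. By Kantorovich duality, $W_{ij}(d)$ is the minimum of $\sum_{u,v}\pi_{uv}d_{uv}$ over probability distributions $\pi$ whose marginals are rows $i$ and $j$ of $P$. In particular, $W$ is continuous.

We claim that
$$W(d)=d-K(d)/\Delta. \tag{5}$$
It suffices to show that the maximum defining $W_{ij}$ is attained with $g_i-g_j=d_{ij}$. Given $g\in\mathrm{Lip}(d)$, put
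$$\theta=d_{ij}-g_i+g_j,\qquad g'_u=\max\{g_u,\ g_i+\theta-d_{iu}\}.$$
Then $g'\in\mathrm{Lip}(d)$, $0\le g'-g\le\theta$, $g'_i=g_i+\theta$ and $g'_j=g_j$. Replacing $g$ by $g'$ increases the objective by at least $\theta(P_{ii}+P_{jj}-1)\ge0$. This proves (5).

Let $d^0$ be the discrete metric and let $\varepsilon>0$. The pseudometrics whose entries sum to one form a compact convex set. Brouwer's theorem, applied to the normalization of $d\mapsto W(d)+\varepsilon d^0$, gives a metric $d_\varepsilon$ proportional to $W(d_\varepsilon)+\varepsilon d^0$. By (5),
$$K(d_\varepsilon)=\rho_\varepsilon d_\varepsilon+\Delta\varepsilon d^0$$
for some $\rho_\varepsilon$, and Definition 1 gives $\rho_\varepsilon\le\kappa$. Along a subsequence $\varepsilon\to0$, we obtain $K(d)=\rho d$ with $d\ne0$ and $\rho\le\kappa$. Part (a) gives $\rho=\kappa$. ∎

The next statement explains the name. A *Markovian coupling* is a continuous-time Markov chain $(X_t,Y_t)$ on pairs of vertices that stays on the diagonal once there, and whose generator $\mathcal Q$ acts as $-L$ on functions of either coordinate alone. Its *rate* is
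$$-\lim_{t\to\infty}\frac1t\log\max_{i,j}\Pr\nolimits_{ij}(X_t\ne Y_t).$$

**Proposition 1.** *The largest rate of a Markovian coupling is $\kappa$.*

**Proof.** Take $d$ from Lemma 1(b), and let $g$ attain $K_{ij}(d)$. We have $d_{uv}\ge g_u-g_v$, with equality at $(i,j)$. Thus every coupling satisfies $(\mathcal Qd)_{ij}\ge-\kappa d_{ij}$. It follows that $\mathbb E_{ij}\,d(X_t,Y_t)\ge e^{-\kappa t}d_{ij}$, so the rate is at most $\kappa$.

Conversely, for any metric $d$, let the pair jump at rate $\Delta$ according to an optimal $\pi$ for $W_{ij}(d)$. By (5), $\mathcal Qd=-K(d)$, so the rate is at least $\min_{i\ne j}K_{ij}(d)/d_{ij}$. These generators lie in a compact set of couplings. The rate is minus the spectral abscissa of $\mathcal Q$ restricted off the diagonal, so it is continuous and the value $\kappa$ is attained. ∎

## 3 Networks of Time-Switching Systems: a brief overview

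The result we start from is the network theorem of [1], with inner coupling matrix $kI$.

**Theorem 1** [1]. *Let $f(x,t)=A(\sigma(t))x$, where $\sigma$ is a switching signal with finitely many values. Suppose that $\mu(A(\sigma))\le\gamma$ for every mode. If $\gamma<k\lambda_2$, then (1) synchronizes.*

The node $f(x)=\gamma x$ shows that $\lambda_2$ is optimal in this class.

## 4 Synchronization of Networks of PWSC Systems

### 4.1 A sufficient condition

**Theorem 2.** *Suppose that (2) holds in some norm and that $\gamma<k\kappa$. For every $c<k\kappa-\gamma$ there is a constant $C$, independent of $f$, $n$ and the norm, such that every solution of (1) satisfies*
$$\max_{i,j}|x_i(t)-x_j(t)|\le Ce^{-ct}\max_{i,j}|x_i(0)-x_j(0)|,\qquad t\ge0.$$

**Proof.** Put $\rho=(\gamma+c)/k<\kappa$ and choose a metric $d$ with $K(d)\ge\rho d$. The function
$$V(t)=\max_{i\ne j}\frac{|x_i(t)-x_j(t)|}{d_{ij}}$$
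is absolutely continuous. Consider a time at which $V$ is differentiable and (1) holds. If $V=0$, then $\dot V=0$.

Otherwise, choose a maximizing pair $(i,j)$ and a functional $\phi$ norming $x_i-x_j$. The vector $g_u=\phi(x_u)/V$ is feasible in (4). As a function of time, $\phi(x_i-x_j)/d_{ij}$ touches $V$ from below, so the two derivatives agree. By (3),
$$d_{ij}\dot V\le\gamma|x_i-x_j|-kV\big[(Lg)_i-(Lg)_j\big]\le(\gamma-k\rho)d_{ij}V.$$
Thus $\dot V\le-cV$ almost everywhere. The estimate follows with $C=\max d_{ij}/\min_{i\ne j}d_{ij}$.

The same argument applied to $U=\max_i|x_i|$ gives $\dot U\le\gamma U+|f(0,t)|$, so solutions exist for all $t\ge0$. ∎

### 4.2 Optimality of the condition

Both lower bounds use a configuration in which every pairwise distance initially shrinks at rate at most $\kappa$ under diffusion. A nonexpansive map, combined with slightly faster linear growth, can then restore the configuration.

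**Lemma 2.** *Let $\rho>\kappa$. There are points $\xi_1,\dots,\xi_N\in\mathbb R^m$, not all equal, with $m\le N(N-1)/2$ and the following property. Let*
$$B_h=I+h(\rho I-L)+O(h^2),\qquad \eta_i=\sum_j(B_h)_{ij}\xi_j.$$
*For every sufficiently small $h>0$ there is $r>0$ such that the map $T:\mathbb R^m\to\mathbb R^m$ with components*
$$T^\alpha(y)=\max_j\big[\xi_j^\alpha-\psi_j(y)\big],\qquad \psi_j(y)=\max\{0,\ |y-\eta_j|_\infty-r\}, \tag{6}$$
*is $1$-Lipschitz in the $\infty$-norm and satisfies $T(y)=\xi_i$ whenever $|y-\eta_i|_\infty\le r$.*

**Proof.** Take $d$ from Lemma 1(b). For each pair $i<j$ with $d_{ij}>0$, choose a minimizer in (4). Call these vectors $g^0,\dots,g^{m-1}$ and put $\xi_i^\alpha=g_i^\alpha$. Then $|\xi_i-\xi_j|_\infty=d_{ij}$ for all $i,j$.

If $g^\alpha$ belongs to the pair $(i,j)$, then for small $h$
$$\eta_i^\alpha-\eta_j^\alpha=\big(1+h(\rho-\kappa)\big)d_{ij}+O(h^2)>d_{ij}.$$
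Choose $r>0$ so that $|\eta_i-\eta_j|_\infty\ge d_{ij}+2r$ whenever $d_{ij}>0$.

If $|y-\eta_i|_\infty\le r$, then $\psi_i(y)=0$ and $\psi_j(y)\ge d_{ij}\ge\xi_j^\alpha-\xi_i^\alpha$ for all $j$. Hence $T(y)=\xi_i$. Finally, each $T^\alpha$ is a maximum of $1$-Lipschitz functions. ∎

**Theorem 3.** *For every connected graph and every $\gamma>k\kappa$, there is an autonomous continuous piecewise affine node, of dimension at most $N(N-1)/2$, such that all its modes have $\mu_\infty\le\gamma$ and (1) has a locally exponentially stable equilibrium that is not synchronous.*

**Proof.** Rescale time so that $k=1$. Note that $\gamma>0$, since $K(d^0)\ge0$ gives $\kappa\ge0$. Apply Lemma 2 with $\rho=\gamma$ and $B_h=(1+h\gamma)(I+hL)^{-1}$, and set
$$f(x)=\frac{(1+h\gamma)T(x)-x}{h}.$$
This field is continuous and has finitely many affine pieces. On each piece, $\mu_\infty(\partial f/\partial x)\le[(1+h\gamma)-1]/h=\gamma$.

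By the choice of $B_h$,
$$f(\eta_i)=\frac{(1+h\gamma)\xi_i-\eta_i}{h}=\sum_jL_{ij}\eta_j.$$
So $(\eta_1,\dots,\eta_N)$ is an equilibrium. The $\eta_i$ are not all equal, because their images under $T$ are not. Since $T$ is constant near each $\eta_i$, the Jacobian of the network there is the Hurwitz matrix $-(h^{-1}I+L)\otimes I_m$. ∎

### 4.3 Optimality with three modes

The node of Theorem 3 has many modes. One might hope for a better threshold when the number of modes is fixed. Already for three modes there is no improvement.

**Theorem 4.** *For every connected graph and every $\gamma>k\kappa$, there are a dimension $n$, a matrix $A\in\mathbb R^{n\times n}$ and vectors $b,c_0,c_1,c_2\in\mathbb R^n$ such that*
$$\mu_\infty(A+bc_s^T)\le\gamma,\qquad s=0,1,2,$$
*and the network (1) with*
$$f(x)=Ax+b\max\{c_0^Tx,\ c_1^Tx,\ c_2^Tx\} \tag{7}$$
*has a bounded solution that does not synchronize.*

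**Proof.** The node stores a vector in a delay line and periodically applies $T$ to it, one scalar operation at a time.

Take $k=1$, fix $\rho\in(\kappa,\gamma)$ and put $H=\rho I-L$. Then $\|e^{tH}\|_\infty=e^{\rho t}$ for $t\ge0$. Apply Lemma 2 with $B_h=e^{hH}$, and fix $h$, $r$ and $T$. As before, $g^\alpha\in\mathbb R^N$ has entries $\xi_i^\alpha$, for $0\le\alpha<m$.

*Step 1: a scalar program for $T$.* Put $D=6m^2N$. Consider a scalar sequence $w_t$, indexed by integer *slots*. In slot $t$ there are two *readings*,
$$v_1=-w_{t-m},\qquad v_2=-w_{t-D}.$$
We allow four instructions, where $s\in\{1,2\}$ and $a$ is a constant:

| Instruction | Value of $w_t$ |
|---|---|
| hold | $w_{t-1}$ |
| load | $v_s+a$ |
| max | $\max\{w_{t-1},v_s+a\}$ |
| mean | $(w_{t-1}+v_s)/2$ |

A vector $y\in\mathbb R^m$ is *stored* if the last $m$ values are $y^0,\dots,y^{m-1}$. A *frame* consists of $2m$ slots, with positions $0,\dots,2m-1$. A *block* consists of three frames. A *pass* consists of $mN$ blocks, labelled $(\alpha,j)$ in lexicographic order. A pass has $D$ slots, so $v_2$ is minus the value at the same place in the previous pass.

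Suppose that $y$ is stored. Run the following four passes, holding in all unspecified slots.

1. Load $v_1$ in every slot. Every frame then equals $(-y,y)$.
2. Every frame of readings $v_2$ now equals $(y,-y)$. In the first frame of block $(\alpha,j)$, load $v_2$ at position $0$ and take the mean with $v_2$ at position $m$. The result is $0$. In the second frame, for $0\le\beta<m$, take the max with $v_2-\eta_j^\beta-r$ at position $\beta$ and with $v_2+\eta_j^\beta-r$ at position $m+\beta$. The third frame then has the constant value $\psi_j(y)$.
3. At position $0$ of the third frame of block $(\alpha,j)$, load $v_2+\xi_j^\alpha$ if $j=1$, and take the max with it if $j>1$. By (6), the third frame of block $(\alpha,N)$ has the constant value $T^\alpha(y)$.
4. Load $v_2$ at position $\alpha$ of the third frame of block $(\alpha,N)$, and load $v_1$ in all other slots. From that frame on, positions $\alpha$ and $m+\alpha$ carry $-T^\alpha(y)$ and $T^\alpha(y)$.

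At the end, $T(y)$ is stored.

The full program consists of $M$ *waiting frames*, which always load $v_1$, followed by the four passes. It repeats with period $S=2mM+4D$. Each slot lasts $\tau=h/(2mM)$ in the time of (1), so the waiting frames last exactly $h$.

*Step 2: a differential equation for the program.* Measure time in slots. For a large even integer $\nu$, put $n_1=\nu(m-\frac12)$ and $n_2=\nu(D-\frac12)$. Consider the node with state $(w,z_1,\dots,z_{n_2})$ given by
$$\begin{aligned}
\dot w&=\nu\big[\max\{w+a_0(t),\,-z_{n_1}+a_1(t),\,-z_{n_2}+a_2(t)\}-w\big]+\tau\rho w,\\
\dot z_q&=\nu(z_{q-1}-z_q)+\tau\rho z_q,\qquad z_0:=w.
\end{aligned} \tag{8}$$
The network obeys the same equations with $w,z_q\in\mathbb R^N$, with $\rho$ replaced by $H$, and with a componentwise maximum.

For now, the offsets are $S$-periodic step functions that may take the value $-\infty$. Their default value is $(a_0,a_1,a_2)=(0,-\infty,-\infty)$. The instruction of slot $t$ changes them only on a *window* $[t,t+\delta]$:

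- for hold, $\delta=0$;
- for load, $a_s=a$, the other offsets are $-\infty$, and $\delta=\nu^{-1/2}$;
- for max, we proceed as for load but keep $a_0=0$;
- for mean, $a_s=0$, the other offsets are $-\infty$, and $\delta=\nu^{-1}\log2$.

Suppose that $-z_{n_s}$ had a constant value $v_s$ and that the term in $\tau$ were absent. On the window, $\dot w$ would equal $\nu(v_s+a_s-w)$, or its positive part in the case of max. This executes the instruction, exactly for mean and with a residual proportional to $e^{-\sqrt\nu}$ for load and max.

*Step 3: the network over one period.* Put
$$\varepsilon=\min\Big\{\tfrac12re^{-\rho h},\ \tfrac14\max_{i,j}|\xi_i-\xi_j|_\infty\Big\},\qquad J_\alpha=\big[\alpha-m+\tfrac14,\ \alpha-m+1\big].$$
Given $R$, call a continuous function $w:(-\infty,0]\to\mathbb R^N$ an *admissible past* if $|w|_\infty\le R$ everywhere and $|w-g^\alpha|_\infty\le\varepsilon$ on each $J_\alpha$. It determines an initial state through $w(0)$ and the formula
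$$z_q(t)=\int_0^\infty\frac{\nu^q\theta^{q-1}e^{-\nu\theta}}{(q-1)!}\,e^{\theta\tau H}w(t-\theta)\,d\theta \tag{9}$$
at $t=0$. By variation of constants, (9) then holds for all $t\ge0$.

We claim that $R$, $M$ and $\nu$ can be chosen so that, for every admissible past,
$$|w|_\infty\le R-1\ \text{ on }[0,S],\qquad |w-g^\alpha|_\infty\le\varepsilon/2\ \text{ on }S+J_\alpha. \tag{10}$$
Below, $o(1)$ refers to $\nu\to\infty$ with $R$ and $M$ fixed, uniformly over admissible pasts. Constants in $O(\tau)$ are independent of $R$, $M$ and $\nu$.

For $q=n_1,n_2$, the scalar kernel in (9) is a probability density with fixed mean $q/\nu\ge\frac12$ and variance $q/\nu^2\to0$. Its integral against $e^{2\theta\tau\rho}$ is $(1-2\tau\rho/\nu)^{-q}$, which stays bounded. By the Chebyshev and Cauchy–Schwarz inequalities, the values of $\theta$ outside any fixed neighborhood of the mean contribute $o(1)\sup|w|_\infty$.

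In particular, the current window contributes only this much to a reading. During a window, each component of $w$ moves toward its reading plus offset, apart from a drift of size $o(1)\sup|w|_\infty$. Induction over the $S$ slots therefore bounds $w$ on $[0,S]$, uniformly for large $\nu$.

Let $w_t$ now denote the value at the end of the window of slot $t$, and put $E=e^{\tau H}$. Between windows, $\dot w=\tau Hw$. Since the kernels concentrate in the middle of earlier slots, throughout the window of slot $t$ we have
$$z_{n_1}=E^mw_{t-m}+o(1)\quad(t\ge m),\qquad z_{n_2}=E^Dw_{t-D}+o(1)\quad(t\ge D).$$
The second reading is used only when $t\ge D$. By scalar comparison with the equations in Step 2, for $t\ge m$ the vector $w_t$ is obtained, up to $o(1)$, by applying the instruction componentwise to
$$Ew_{t-1},\qquad -E^mw_{t-m},\qquad -E^Dw_{t-D}.$$

The first $m$ instructions read the past in the interiors of the $J_\alpha$. Hence
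$$|w_\alpha+g^\alpha|_\infty\le\varepsilon+O(\tau)+o(1).$$
The remaining waiting slots multiply these vectors by $-E^{(2M-1)m}=-e^{hH}+O(\tau)$, up to $o(1)$. Thus node $i$ enters the first pass storing a vector $y_i$ with
$$|y_i-\eta_i|_\infty\le r/2+O(\tau)+o(1). \tag{11}$$

The four passes contain $4D$ instructions, a number independent of $M$. Each instruction is $1$-Lipschitz in its arguments, and $E$, $E^m$ and $E^D$ all equal $I+O(\tau)$. By Step 1, node $i$ finishes the period storing
$$T(y_i)+O(\tau)+o(1). \tag{12}$$

The same computation bounds $|w|_\infty$ on $[0,S]$ by $R_0+o(1)$, where $R_0\ge\max_\alpha|g^\alpha|_\infty$ is independent of $R$, $M$ and $\nu$. Indeed, $w(0)$ and the first readings are controlled by the $g^\alpha$, waiting amplifies them by at most $e^{\rho h}$, and the passes use a fixed list of offsets.

Set $R=R_0+2$, so that admissible pasts exist. Then choose $M$ large, and finally $\nu$ large. By (11) and Lemma 2, $T(y_i)=\xi_i$. Now (12) proves (10).

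*Step 4: removing the time dependence.* With the parameters fixed, all the solutions just considered lie in one bounded set on $[0,S]$. Replacing $-\infty$ by a sufficiently negative constant does not change them.

The right-hand side of (8) is globally Lipschitz in the state and the offsets. Replace the offsets by $S$-periodic trigonometric polynomials close to them in $L^1(0,S)$. By Gronwall's inequality, we can arrange that each of these solutions changes by less than $\min\{1,\varepsilon/2\}$ on $[0,S]$.

By (10), $w(S+\cdot)$ is then again an admissible past. Induction gives a bounded solution with $|w-g^\alpha|_\infty\le\varepsilon$ on $jS+J_\alpha$ for all $j\ge0$ and all $\alpha$. By the choice of $\varepsilon$, two nodes differ by at least $2\varepsilon$ at some time in every period.

Return to the original time by dividing (8) by $\tau$. It remains to generate the offsets inside the node. Let $Z$ be the cyclic shift on $\mathbb R^p$, with $p\ge3$, and put $\varphi=2\pi/p$. For $\omega>0$, the matrix
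$$\frac{\omega}{\sin\varphi}\,(Z-\cos\varphi\,I)$$
has eigenvalues $\pm\mathrm i\omega$. Its $\infty$-measure is $\omega\tan(\varphi/2)$, which is at most $\gamma$ for large $p$.

Take a direct sum of such matrices, one for each frequency of the offsets, together with a zero block for the constant terms. This gives a system $\dot\zeta=A_0\zeta$ with $\mu_\infty(A_0)\le\gamma$, and a bounded solution for which $a_s=\chi_s^T\zeta$ with constant vectors $\chi_s$. Scaling up $\zeta$, we may assume that $\nu|\chi_s|_1/\tau\le\gamma-\rho$.

Append $\zeta$ to each node, with the same initial value everywhere. The coupling vanishes on these coordinates, so the asynchronous solution persists. The node now has the form (7).

In mode $s$, the row of $w$ contributes $\rho+\nu|\chi_s|_1/\tau\le\gamma$ to $\mu_\infty$. The rows of the $z_q$ contribute $\rho$, and those of $\zeta$ contribute at most $\gamma$. ∎

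### Remarks

- If $k\kappa<\gamma<k\lambda_2$, the three matrices of Theorem 4 satisfy Theorem 1. The failure is therefore caused by the dependence of the switching on the state.
- The node of Theorem 3 can be made $C^\infty$. Mollifying $T$ on a scale smaller than $r$ preserves its Lipschitz constant and keeps it equal to $\xi_i$ near $\eta_i$.
- The proofs of Theorems 2–4 do not use the symmetry of $L$. They apply to directed graphs with nonnegative weights, with Definition 1 unchanged.
- By Lemma 1, $\kappa\le\rho$ exactly when there are a pseudometric $d$ with entries summing to one and competitors $g^{ij}$ in (4) with objective at most $\rho d_{ij}$. For fixed $\rho$, this is a linear feasibility problem of size polynomial in $N$.

## 5 Applications

### 5.1 When the algebraic connectivity suffices

**Corollary 1.** *Every connected graph satisfies*
$$2\lambda_2/N\le\kappa\le\lambda_2.$$
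*Moreover, the following are equivalent:*

1. *The condition $\gamma<k\lambda_2$ ensures synchronization of (1) for all nodes satisfying (2), in every norm and dimension.*
2. *It does so for all three-mode nodes (7), in the $\infty$-norm and every dimension.*
3. *The graph admits a Markovian coupling of rate $\lambda_2$.*

**Proof.** For the upper bound, let $Lg=\lambda_2g$ with $g\ne0$. Apply Lemma 1(a) to $d_{ij}=|g_i-g_j|$, using the competitors $\pm g$.

For the lower bound, take $d$ from Lemma 1(b). Every competitor in (4) satisfies $g_i-g_u\ge d_{ij}-d_{uj}$ and $g_u-g_j\ge d_{ij}-d_{iu}$. Therefore
$$\kappa d_{ij}\ge(Ld_{\cdot j})_i+(Ld_{\cdot i})_j.$$
Multiply by $d_{ij}$ and sum. Each column of $d$ has a zero entry, so $(\sum_id_{ij})^2\le(N-1)\sum_id_{ij}^2$. This gives
$$\kappa\sum_{i,j}d_{ij}^2\ge2\sum_jd_{\cdot j}^TLd_{\cdot j}\ge\frac{2\lambda_2}{N}\sum_{i,j}d_{ij}^2.$$

By Theorems 2 and 4 and Proposition 1, each of the three statements is equivalent to $\kappa=\lambda_2$. ∎

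Rings satisfy these conditions. On the $N$-cycle, use the chordal metric $d_{ij}=\sin(\pi|i-j|/N)$, as in [9]. Let $i=j+q$ modulo $N$, with $1\le q\le N/2$. Every competitor in (4) satisfies
$$g_{i+1}-g_{j-1}\le\sin\frac{\pi(q+2)}N,\qquad g_{i-1}-g_{j+1}\le\sin\frac{\pi(q-2)}N.$$
For $q=1$, the second relation is the identity $g_j-g_i=-d_{ij}$. Consequently,
$$K_{ij}(d)\ge\big(2-2\cos(2\pi/N)\big)d_{ij}=\lambda_2d_{ij}.$$
On rings, Theorem 1 therefore extends to PWSC nodes in every norm.

### 5.2 Graphs with a large gap

**Corollary 2.** *For $i\neq j$, let $n_{ij}$ be the number of common neighbors of $i$ and $j$, increased by $2$ if they are adjacent. Then*
$$\min_{i\ne j}n_{ij}\le\kappa\le\max_{i\ne j}n_{ij}.$$

**Proof.** For the discrete metric, we may assume in (4) that $g_i=1$, $g_j=0$ and $0\le g\le1$. The objective is $\sum_{u\sim i}(1-g_u)+\sum_{u\sim j}g_u$, whose minimum is $n_{ij}$. Apply Definition 1 and Lemma 1(a). ∎

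For complete graphs and stars this gives $\kappa=\lambda_2$, in agreement with [5].

For a random graph with fixed edge probability $p\in(0,1)$, Chernoff's bound gives $n_{ij}=(1+o(1))p^2N$ for all pairs, with high probability. Since $\lambda_2/N\to p$ in probability [14], we have $\kappa/\lambda_2\to p$ in probability.

For the point–line incidence graph of a projective plane of order $q$, we have $N=2(q^2+q+1)$ and $\lambda_2=q+1-\sqrt q$. Adjacent vertices have no common neighbor and other pairs have at most one, so $\kappa\le2$. Hence
$$\lambda_2/\kappa\ge(1-o(1))\sqrt{N/8}.$$

### 5.3 A numerical example

The Petersen graph has $\lambda_2=2$. Let $d$ equal $1$ on edges and $\beta\in[1,2]$ on the other pairs of distinct vertices. Competitors in (4) need only be specified on $i$, $j$ and their neighbors, since they extend by [12].

If $i\sim j$, denote their other neighbors by $i_1,i_2$ and $j_1,j_2$. No $i_a$ is adjacent to $j$ or to any $j_{a'}$, and symmetrically. The objective is
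$$4-\sum_{a=1}^2(g_{i_a}-g_{j_a})\ge4-2\beta.$$
Equality holds for the feasible choice $g_i=-g_j=\frac12$ and $g_{i_a}=-g_{j_a}=\frac\beta2$.

If $i\not\sim j$, they have one common neighbor, and their other neighbors can be labelled so that $i_a\sim j_a$. The objective is
$$3\beta-\sum_{a=1}^2(g_{i_a}-g_{j_a})\ge3\beta-2.$$
Equality holds for $g_i=-g_j=\frac\beta2$ and $g_{i_a}=-g_{j_a}=\frac12$, with value $0$ at the common neighbor.

The two ratios $K_{ij}/d_{ij}$ coincide when $\beta=(1+\sqrt{17})/4$. Definition 1 and Lemma 1(a) give
$$\kappa=\frac{7-\sqrt{17}}2\approx1.438.$$
For modes of measure at most $1$, the sharp gain is thus $1/2$ under common time-dependent switching. Under continuous state-dependent switching it is $(7+\sqrt{17})/16\approx0.695$.

## 6 Conclusions

For scalar diffusive coupling and unrestricted norms and node dimensions, the network criterion of [1] extends to PWSC systems with $\lambda_2$ replaced by the coalescence rate $\kappa$. No larger constant is valid on any graph, even for autonomous nodes with three linear modes.

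The three-mode nodes have a large dimension, which depends on the graph and on the distance from the threshold. We have not determined the threshold for two modes, nor the behavior at $\gamma=k\kappa$. The largest possible order of $\lambda_2/\kappa$ lies between $\sqrt N$ and $N$, and we leave its exact value open.

## References

[1] M. di Bernardo, D. Liuzza, G. Russo. Contraction analysis of switched systems: the case of Caratheodory systems and networks. arXiv:1110.0855, 2011.

[2] W. Lohmiller, J.-J. E. Slotine. On contraction analysis for non-linear systems. *Automatica* 34, 1998.

[3] W. Wang, J.-J. E. Slotine. On partial contraction analysis for coupled nonlinear oscillators. *Biol. Cybern.* 92, 2005.

[4] M. Arcak. Certifying spatially uniform behavior in reaction–diffusion PDE and compartmental ODE systems. *Automatica* 47, 2011.

[5] Z. Aminzare, E. D. Sontag. Some remarks on spatial uniformity of solutions of reaction-diffusion PDE's and a related synchronization problem for ODE's. arXiv:1312.7145, 2013.

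[6] S. Jafarpour, P. Cisneros-Velarde, F. Bullo. Weak and semi-contraction for network systems and diffusively-coupled oscillators. arXiv:2005.09774, 2020.

[7] Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.* 256, 2009.

[8] F. Münch, R. K. Wojciechowski. Ollivier Ricci curvature for general graph Laplacians: heat equation, Laplacian comparison, non-explosion and diameter bounds. *Adv. Math.* 356, 2019.

[9] F. Völlering. Constant curvature metrics for Markov chains. arXiv:1712.02762, 2017.

[10] K. Burdzy, W. S. Kendall. Efficient Markovian couplings: examples and counterexamples. *Ann. Appl. Probab.* 10, 2000.

[11] B. Andrews, J. Clutterbuck. Proof of the fundamental gap conjecture. *J. Amer. Math. Soc.* 24, 2011.

[12] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.

[13] N. MacDonald. *Time Lags in Biological Models.* Springer, 1978.

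[14] F. Juhász. The asymptotic behaviour of Fiedler's algebraic connectivity for random graphs. *Discrete Math.* 96, 1991.
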